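# Optimal probability estimation for large-margin classifiers by nested classification

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The conditional probability of a class can be recovered from large-margin classifiers trained with a range of weights. Known rates for this approach rely on low-noise conditions, or else take the square root of the classification regret. This article proposes nested classification, in which each weighted classifier is trained only on the inputs that earlier classifiers have placed near its weight. If the Bayes rules are well approximated in a class of Rademacher complexity $(D/n)^{1/2}$, then the $L_1$ error is of order $(D/n)^{1/3}$, with no low-noise condition, entropy condition or logarithmic factor. The result covers support vector machines and $\psi$-learning with any bounded kernel in any dimension, and the rate is minimax optimal. Under the same assumptions, there is an example in which every way of combining the classifiers trained on the full sample has error of order at least $n^{-1/4}$. For classes of small entropy, full-sample classifiers are shown to attain the optimal rate, also in Kullback–Leibler loss, and to adapt to the distribution of the class probability.

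*Some key words:* Bisection; High dimension; Minimax rate; Rademacher complexity; Support vector machine; Weighted classification.

## 1. INTRODUCTION

A support vector machine estimates on which side of $1/2$ the class probability lies (Lin, 2002), as does $\psi$-learning (Shen et al., 2003). Neither estimates the probability itself. Weighting the two classes moves the threshold, however, so that a family of weighted classifiers carries this information. The question studied here is how much accuracy must be lost in passing from the classifiers to the probability.

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $Z=(X,Y)$, where $Y=\pm1$, and let $p(x)=\mathrm{pr}(Y=1\mid X=x)$. Wang et al. (2008) train a classifier at each weight on a grid of mesh $1/m$ and read $p(x)$ from the signs. Their Theorem 3 bounds the $L_1$ error by a multiple of $m^{-1}+m\delta_n^{2\alpha}$. Here $\delta_n^2$ bounds the excess risk of each classifier, and $\alpha$ is the exponent of a low-noise condition imposed at every weight. When $p(X)$ has a positive continuous density, this typically gives no better than $n^{-1/6}$, even for a finite-dimensional class; see §3.2. The method has been extended to several classes (Wu et al., 2010) and to variable selection (Zeng & Zhang, 2023).

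Better rates are known for estimators that count the positive signs. Langford & Zadrozny (2005) bound the squared error of such an estimator by twice the average classification regret. With the usual regret bound $(D/n)^{1/2}$ for a class of complexity $D$ (Bartlett & Mendelson, 2002), this gives the rate $(D/n)^{1/4}$. For low-rank linear classes, Lee et al. (2021) obtain bounds under a low-noise condition, which give a cube-root rate up to logarithms when $p(X)$ has a bounded density. For finite-dimensional classes, a cube-root rate up to logarithms is also available to least squares, through entropy bounds such as those of Giné & Koltchinskii (2006). For general kernel machines, we know of no bound better than $(D/n)^{1/4}$.

In this article, we obtain the rate $(D/n)^{1/3}$ from an approximation assumption and a Rademacher bound alone. The bracket for $p(x)$ is halved repeatedly, and each classifier is trained on the inputs that share a bracket. Recursive splitting of this kind is a known computational device in isotonic regression (Stout, 2013). Its role here is statistical: a classifier confined to a set of small probability has small regret, and the sets used at one stage are disjoint. We prove a matching lower bound for linear support vector machines in high dimension, and show that under these assumptions full-sample classifiers may fail to attain the rate, however they are combined.

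We also treat full-sample classifiers under an entropy condition, again without a low-noise condition. The estimator of Wang et al. (2008) then attains the optimal rate in $L_1$. The counting estimator does so in $L_2$ and in the generalized Kullback–Leibler loss, which their theory leaves aside, and it is locally minimax in $L_1$. These proofs split the input space by noise level, as Hanneke et al. (2026) do for Vapnik–Chervonenkis classes under Tsybakov's condition. Averaging over the weights removes the need for that condition.

## 2. ESTIMATION

### 2.1. Large-margin classifiers

Let $L$ be the hinge loss $L(z)=(1-z)_+$ or the $\psi$-loss $L(z)=2\min\{1,(1-z)_+\}$. For a weight $0<\pi<1$, put $S(1)=1-\pi$, $S(-1)=\pi$ and $V_\pi(f,z)=S(y)L\{yf(x)\}$. Given a class $\mathcal F$ and a penalty $J\ge0$, the weighted classifier solves

$$\min_{f\in\mathcal F}\ n^{-1}\sum_{i=1}^nV_\pi(f,Z_i)+\lambda J(f).\tag{1}$$

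Its target is the Bayes rule $\bar f_\pi=\mathrm{sign}(p-\pi)$, where $\mathrm{sign}(0)=-1$. The input space is arbitrary. We assume that minimizers exist and that they and all suprema below are measurable. Ties may be broken in any way.

Fix $m\ge2$ and let $\pi_j=j/m$. A subscript $j$ stands for $\pi_j$, and sums over $j$ run from $1$ to $m-1$. We call the solutions $\hat f_1,\ldots,\hat f_{m-1}$ of (1) the full-sample classifiers. At an input $x$, give $\pi_j$ the label $\mathrm{sign}\{\hat f_j(x)\}$, give $\pi_0$ the label $1$ and give $\pi_m$ the label $-1$. Let $\pi^*$ be the largest weight labelled $1$ and $\pi_*$ the smallest labelled $-1$. The estimator of Wang et al. (2008) and the counting estimator are, respectively,

$$\tilde p(x)=\tfrac12(\pi^*+\pi_*),\qquad \check p(x)=\frac1m\Big[\frac12+\sum_jI\{\hat f_j(x)>0\}\Big].$$

### 2.2. Nested classification

Let $m=2^q$ with $1\le q\le n/2$, and put $\theta_l=2^{-(q-l)/3}$ for $l=1,\ldots,q$. Since $\sum_l\theta_l<5$, there are integers $n_l\ge n\theta_l/10$ with sum $n$. The nested estimator $\hat p$ is defined as follows.

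ALGORITHM 1.

*Step 1.* Split the sample into consecutive batches of sizes $n_1,\ldots,n_q$. Give every input the bracket $[0,1]$.

*Step 2.* For $l=1,\ldots,q$, carry out Step 3 for each of the $2^{l-1}$ dyadic intervals of length $2^{1-l}$.

*Step 3.* Let $\pi_j$ be the midpoint of the interval, and let the cell $A_j$ be the set of inputs that have this interval as their bracket. Let $\hat f_j$ solve

$$\min_{f\in\mathcal F}\ n_l^{-1}\sum_{i\in\text{batch }l}I(X_i\in A_j)V_j(f,Z_i)+\lambda\theta_l^{-2}J(f).\tag{2}$$

For $x\in A_j$, keep the upper half of the bracket if $\hat f_j(x)>0$, and the lower half otherwise.

*Step 4.* Let $\hat p(x)$ be the midpoint of the final bracket of $x$.

Problem (2) is an ordinary weighted classification on a subsample. Each observation enters one fit, whereas it enters all $m-1$ fits in §2.1.

Lemma 1 relates the three estimators to the classifiers from which they are built. For full-sample classifiers, take $A_j$ to be the whole input space. Define the set of mistakes and the regret of $\hat f_j$ by

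$$\Delta_j=\{x\in A_j:\mathrm{sign}\,\hat f_j(x)\ne\bar f_j(x)\},\qquad r_j=\int_{\Delta_j}|p-\pi_j|\,dP,$$

where $P$ denotes the distribution of $Z$ or of $X$. Norms are those of $L_1(P)$ and $L_2(P)$. Put $\sigma_j^2=\pi_j(1-\pi_j)$ and

$$\mathrm{GKL}(p,\check p)=\int\Big\{p\log\frac p{\check p}+(1-p)\log\frac{1-p}{1-\check p}\Big\}dP.$$

LEMMA 1. *For every sample, $\|\hat p-p\|_1$ and $\|\tilde p-p\|_1$ are each at most*

$$\frac1{2m}+\sum_jr_j,\tag{3}$$

*with the regrets of the corresponding classifiers. Moreover,*

$$\|\check p-p\|_1\le\frac1{2m}+\frac1m\sum_jP(\Delta_j),\qquad\|\check p-p\|_2\le\frac3{2m}+\Big(\frac2m\sum_jr_j\Big)^{1/2},\tag{4}$$

$$\mathrm{GKL}(p,\check p)\le\frac1m+\frac2m\sum_j\frac{r_j}{\sigma_j^2}.\tag{5}$$

The second bound in (4) is a discrete form of the inequality of Langford & Zadrozny (2005).

## 3. ASYMPTOTIC THEORY

### 3.1. Nested classifiers

The bounds in this section hold for finite $n$, and $\mathcal F$ and $P$ may change with $n$. Write $Tf=\max\{-1,\min(f,1)\}$.

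*Assumption 1.* (Approximation.) There are $J^*>0$, $M\ge1$ and $f_1^*,\ldots,f_{m-1}^*\in\mathcal F$ such that $J(f_j^*)\le J^*$, $V_j(f_j^*,Z)\le M$ almost surely, and the excess risks $e_j=E\{V_j(f_j^*,Z)-V_j(\bar f_j,Z)\}$ satisfy $m^{-1}\sum_je_j\le s_n$.

This is the approximation assumption of Wang et al. (2008), with $M$ as their truncation constant, except that $s_n$ need only bound the average excess risk. Let $\mathcal F(k)=\{f\in\mathcal F:J(f)\le kJ^*\}$, and let $\varepsilon_1,\varepsilon_2,\ldots$ be independent symmetric signs.

*Assumption 2.* (Rademacher complexity.) There is $D\ge1$ such that, for all positive integers $k$ and $N$, all inputs $x_i$ and all real $\omega_i$,

$$E\sup_{f\in\mathcal F(k)}\sum_{i=1}^N\varepsilon_i\omega_iTf(x_i)\le\Big(kD\sum_{i=1}^N\omega_i^2\Big)^{1/2}.$$

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend at most on $M$ and on the exponent $\gamma$ introduced in §3.2. For a sufficiently large constant $c_0\ge1$, we consider $\delta$ and $\lambda$ such that

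$$0<\delta\le\tfrac12,\qquad s_n\le\delta^2,\qquad\frac{c_0D}{n\delta}\le\lambda J^*\le\delta^2.\tag{6}$$

The smallest choice is $\delta=\max\{s_n^{1/2},(c_0D/n)^{1/3}\}$, with $\lambda=\delta^2/J^*$. As in Wang et al. (2008), this tuning depends on $s_n$ and $J^*$.

THEOREM 1. *Under Assumptions 1 and 2 and (6), the estimator of Algorithm 1 satisfies*

$$\mathrm{pr}\Big\{\|\hat p-p\|_1>C\Big(\frac1m+m\delta^2\Big)\Big\}\le\exp(-n\delta^3),\qquad E\|\hat p-p\|_1\le C\Big(\frac1m+m\delta^2\Big).$$

*In particular, for the smallest $\delta$ and $\delta^{-1}\le m<2\delta^{-1}$,*

$$E\|\hat p-p\|_1\le C\{s_n^{1/2}+(D/n)^{1/3}\}.$$

COROLLARY 1. *Let $K$ be any kernel with $K(x,x)\le1$. Let $\mathcal F$ consist of the functions $\beta_0+f_0$, with $\beta_0$ real and $f_0$ in the reproducing kernel Hilbert space of $K$, and let $J(f)=\frac12\|f_0\|_K^2$. If Assumption 1 holds with $J^*\ge1$, then Assumption 2 holds with $D=16J^*$, and the tuning of Theorem 1 gives*

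$$E\|\hat p-p\|_1\le C\{s_n^{1/2}+(J^*/n)^{1/3}\}.$$

The constant does not depend on the dimension of the input, the smoothness of the kernel or the distribution of $p(X)$. For the hinge loss, the estimator is computed by convex quadratic programming.

### 3.2. Full-sample classifiers

For $\mathcal F'\subset\mathcal F$, let $H(\epsilon,\mathcal F')$ be the logarithm of the $\epsilon$-covering number of $\{Tf:f\in\mathcal F'\}$ in $L_2(Q)$, maximized over finitely supported probability measures $Q$.

*Assumption 3.* (Uniform entropy.) There are $D\ge1$ and $0<\gamma<1$ such that $H\{\epsilon,\mathcal F(k)\}\le kD\epsilon^{-\gamma}$ for all $0<\epsilon\le1$ and all positive integers $k$.

Such a bound in the supremum norm suffices, so the assumption covers Gaussian kernels on a cube, and Sobolev kernels whose smoothness exceeds the dimension. It also covers a linear space $\mathcal F'$ of dimension $d$, for which (van der Vaart & Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18)

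$$H(\epsilon,\mathcal F')\le Cd\log(e/\epsilon).\tag{7}$$

THEOREM 2. *Suppose that Assumptions 1 and 3 and (6) hold. Then each of the following bounds holds in expectation, and also with probability at least $1-\exp(-n\delta^3)$.*

(i) *For every $m\ge2$,*

$$\|\tilde p-p\|_1\le C(m^{-1}+m\delta^2),\qquad\|\check p-p\|_2\le C(m^{-1}+\delta).$$

(ii) *If $m=\lceil\delta^{-2}\rceil$, $m^{-1}\sum_je_j/\sigma_j^2\le\delta^2$, and the tuning parameter at $\pi_j$ is $\lambda\sigma_j^{(1-\gamma)/2}$, then $\mathrm{GKL}(p,\check p)\le C\delta^2$.*

To compare this with Theorem 3 of Wang et al. (2008), suppose that $p(X)$ has a positive continuous density near $\pi$ and that $\mathcal F$ contains the Bayes rules. At weight $\pi$, the rule $\bar f_{\pi+h}$ has excess risk of order $h^2$. Its distance from $\bar f_\pi$ and the variance of its excess loss are of order $h$. The exponents in their conditions (21) and (22) therefore satisfy $\alpha,\beta\le1/2$. For entropy $D\epsilon^{-\gamma}$, their $\delta_n$ is then at best $(D/n)^{2/(6+\gamma)}$, and their rate $\delta_n^\alpha$ is at best $(D/n)^{1/(6+\gamma)}$.

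Lemma 1 already improves this in their own setting, which uses bracketing entropy. Without using (21), their proof bounds the truncated excess risk at each weight by $\delta_n^2$, outside an exceptional event. This excess risk dominates $r_j$ when the truncation constant is at least 2. Outside the union of those events, (3) gives $\|\tilde p-p\|_1\le(2m)^{-1}+m\delta_n^2$. Thus (21) can be dropped and $\delta_n^\alpha$ replaced by $\delta_n$. Under uniform entropy, Theorem 2 also drops (22) and raises the exponent from $2/(6+\gamma)$ to $1/3$.

Faster rates are possible when $p(X)$ is concentrated near a few values. Let $\mu$ be its distribution, let $d_W$ be the $L_1$-Wasserstein distance, and define

$$\Omega(\mu,a)=\inf_\nu\Big\{d_W(\mu,\nu)+\sum_k(a\nu_k)^{1/2}\Big\}.$$

The infimum is over finitely supported distributions $\nu$ on $[0,1]$, with masses $\nu_k$. This is an analogue of the functional used by Birgé (1989) for monotone densities. For $a\le1$ we have $a^{1/2}\le\Omega(\mu,a)\le2a^{1/3}$, and $\Omega(\mu,a)\le(ka)^{1/2}$ if $p$ takes $k$ values.

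THEOREM 3. *Suppose that Assumption 1 holds and that, for some $D\ge1$,*

$$H(\epsilon,\mathcal F)\le D\epsilon^{-1/2}\qquad(0<\epsilon\le1).\tag{8}$$

*Then, for all $m\ge2$ and $\lambda\ge0$,*

$$E\|\check p-p\|_1\le C\{\Omega(\mu,D/n)+m^{-1}+(n/D)^{1/2}(s_n+\lambda J^*)\}.$$

Consider the example of Wang et al. (2008, §7). There $X$ is uniform on the unit disk, $p(x)=0.8$ if $x_1\ge0$ and $p(x)=0.2$ otherwise, and $\psi$-learning is used with the kernel $\exp(-|x-x'|^2/\rho^2)$ for fixed $\rho$. Take $\lambda=n^{-3}$. Comparison with $f=0$ shows that every solution of (1) has $\|f_0\|_K\le2n^{3/2}$, so we may restrict $\mathcal F$ accordingly.

The Hilbert space has the orthonormal basis $\phi_\tau(x)=\{(2/\rho^2)^{|\tau|}/\tau!\}^{1/2}x^\tau\exp(-|x|^2/\rho^2)$, indexed by multi-indices $\tau$ (Steinwart & Christmann, 2008, §4.4). On the disk, $\sum_{|\tau|=l}\phi_\tau^2\le(2/\rho^2)^l/l!$. Truncation at degree $O\{\log(n/\epsilon)\}$ therefore changes each $f\in\mathcal F$ by at most $\epsilon/2$, and (7) gives (8) with $D$ of order $(\log n)^2$.

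Take $f_j^*(x)=nx_1\exp(-|x|^2/\rho^2)$ if $0.2\le\pi_j<0.8$, and the constant $\bar f_j$ otherwise. Then $s_n=O(n^{-1})$ and $J^*=O(n^2)$. For every $m\ge\lfloor n^{1/2}\rfloor$, Theorem 3 gives $E\|\check p-p\|_1=O(n^{-1/2}\log n)$, compared with their rate $n^{-1/2}(\log n)^{3/2}$.

## 4. OPTIMALITY

For a family $\mathcal P$ of distributions, let $R_n(\mathcal P)$ be the infimum, over all estimators of $p$, of the largest expected $L_1$ error on $\mathcal P$.

THEOREM 4. (i) *Let $\mathcal P_1$ consist of the distributions for which $X$ lies in the unit ball of $\ell_2$ and every $\bar f_\pi$ is almost surely of the form $\beta_0+\langle w,x\rangle$ with $\frac12|w|^2\le J^*$. If $8\{\log_2(2n)\}^2\le J^*\le n$, then*

$$c(J^*/n)^{1/3}\le R_n(\mathcal P_1)\le C(J^*/n)^{1/3}.$$

*The upper bound is attained by Algorithm 1 with linear support vector machines.*

(ii) *Let $1\le d\le n$, let $\mu_0$ be any distribution on $[1/4,3/4]$, and put $\Omega_0=\Omega(\mu_0,d/n)$. Let $\mathcal P_2$ consist of the distributions for which $X\in\mathbb R^d$, every $\bar f_\pi$ is almost surely the sign of an affine function, and $d_W(\mu,\mu_0)\le\Omega_0$. Then*

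$$c\,\Omega_0\le R_n(\mathcal P_2)\le C\,\Omega_0.$$

*The upper bound is attained, without knowledge of $\mu_0$, by $\check p$ with unpenalized linear $\psi$-learning and any $m\ge n^{1/2}$.*

Part (i) shows that the cube-root terms in Theorem 1 and Corollary 1 cannot be improved. For Theorem 2, take $\mu_0$ uniform in part (ii). Transporting mass $\nu_k$ to one point then costs at least $\nu_k^2/8$, and $\nu_k^2/8+(a\nu_k)^{1/2}\ge\nu_ka^{1/3}/8$. Hence $\Omega_0\ge(d/n)^{1/3}/8$. The lower bound passes to $L_2$ and, after squaring, to the Kullback–Leibler loss by Pinsker's inequality.

The last result shows that Theorem 1 fails for full-sample classifiers.

THEOREM 5. *For each $n$ there are a distribution and a class $\mathcal F$, with $J\equiv0$, such that, for the hinge loss, Assumptions 1 and 2 hold with $s_n=0$, $M=2$ and $D=25$, and the following event has probability tending to one. For every $m$ and every function $\Psi$, the full-sample classifiers satisfy*

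$$\|\Psi(\hat f_1,\ldots,\hat f_{m-1})-p\|_1\ge n^{-1/4}/160.$$

Since $\Psi$ may depend on the data, this covers $\tilde p$, $\check p$ and the sigmoid calibration of Platt (1999). In the same problem, Algorithm 1 has error $O(n^{-1/3})$. The class is constructed for the purpose, and we do not claim the same separation for a kernel class.

## APPENDIX

### Proofs

*Notation.* Write $Pg$ for $Eg(Z)$ and $P_ng$ for the sample mean. For $b>0$, write $W\preceq(t,b)$ if $E\exp\{(W-t)/b\}\le1$. This is the exponential stochastic inequality used by Grünwald & Mehta (2020). We need four elementary properties.

(a) If $W\preceq(t,b)$, then $EW\le t$ and $\mathrm{pr}(W>t+bx)\le e^{-x}$. The relation persists when $t$ or $b$ is increased.

(b) If $W_i\preceq(t_i,b_i)$, then $\sum W_i\preceq(\sum t_i,\sum b_i)$, by convexity of the exponential function. No independence is needed.

(c) If $W_i\preceq(t_i,b)$ and $\sum e^{-x_i}\le1$, then $\sup_i(W_i-t_i-bx_i)\preceq(0,b)$.

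(d) If $0\le\chi\le B$, then $P_n\chi\preceq(2P\chi,B/n)$, because $e^x\le1+2x$ on $[0,1]$.

For a fixed $j$ and a fixed set $A_j$, put $U=(Y+1)/2$ and

$$u=|p-\pi_j|,\qquad\xi=(U-\pi_j)\bar f_j(X)I(X\in A_j),\qquad g_f=\tfrac12(1-\bar f_jTf),$$

$$\Gamma=\sup_{f\in\mathcal F}\{2|(P_n-P)\xi g_f|-P\xi g_f-\lambda J(f)\}.$$

Then $|\xi|\le1$, $0\le g_f\le1$ and $E(\xi\mid X)=u(X)I(X\in A_j)$. The auxiliary Lemmas A1–A4 are proved at the end.

*Proof of Lemma 1.* Fix $x$, and let $\varrho$ be the sum of $|p-\pi_j|$ over those $j$ with $x\in\Delta_j$. Then $\int\varrho\,dP=\sum_jr_j$.

Suppose that $p$ lies outside the final bracket of Algorithm 1. The nearer endpoint is then a weight $\pi_j$ with $x\in\Delta_j$, so the distance from $p$ to the bracket is at most $\varrho$. In all cases, therefore, $|\hat p-p|\le(2m)^{-1}+\varrho$.

For the full-sample classifiers, a weight labelled $1$ is at most $p+\varrho$, and a weight labelled $-1$ is at least $p-\varrho$. The weights $\pi^*$ and $\pi_*-1/m$ are labelled $1$, while $\pi_*$ and $\pi^*+1/m$ are labelled $-1$. Hence $|\tilde p-p|\le(2m)^{-1}+\varrho$. Integration gives (3).

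Let $k$ be the number of $j\in\{1,\ldots,m-1\}$ with $\pi_j<p$, so that $\pi_k\le p\le\pi_{k+1}$, and write $\check p=(k+i+1/2)/m$. Then $|\check p-p|\le(2m)^{-1}+|i|/m$, and $|i|$ is at most the number of mistakes. This gives the first bound in (4).

Suppose that $i\ge1$; the case $i\le-1$ is symmetric. There are at least $i$ mistakes with $j>k$. For any $\varphi\ge0$ that is nondecreasing on $[p,1)$, it follows that

$$\sum_{j:\,x\in\Delta_j}\varphi(\pi_j)\ge\sum_{j=k+1}^{k+i}\varphi(\pi_j).\tag{A1}$$

The choice $\varphi(t)=|t-p|$ gives $\varrho\ge(i-1)^2/(2m)$. Thus $|\check p-p|\le3/(2m)+(2\varrho/m)^{1/2}$, which also holds when $i=0$. This proves the second bound in (4).

Next take $\varphi(t)=|t-p|/\{t(1-t)\}$, which is the absolute value of the increasing function $(1-p)/(1-t)-p/t$. The Kullback–Leibler divergence at $x$ equals

$$\int_p^{\check p}\varphi(t)\,dt\le\frac1m\sum_{j=k+1}^{k+i}\varphi(\pi_j)+\frac{\varphi(\check p)}{2m}.$$

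Since $\check p(1-\check p)\ge\max\{\sigma_{k+i}^2/2,1/(4m)\}$, we have $\varphi(\check p)\le2\varphi(\pi_{k+i})+2$. If $i=0$, the divergence is at most $(p-\check p)^2/\{\check p(1-\check p)\}\le1/m$. Now (A1) and integration give (5).

*Proof of Theorem 1.* Fix a stage $l$, condition on the earlier batches and write $\theta=\theta_l$. The $2^{l-1}=m\theta^3/2$ cells of this stage are then fixed, and they partition the input space. For one cell $A_j$, form $\Gamma$ from batch $l$ with tuning parameter $\lambda\theta^{-2}$.

Apply Lemma A1 with $\zeta=\xi$, $\epsilon=1$ and $\kappa=\delta\theta$. Since $n_l\kappa\ge n\delta\theta^2/10$, condition (6) with $c_0\ge20C_1$ gives

$$2C_1D/(n_l\kappa)\le\lambda\theta^{-2}J^*\le\delta^2\theta^{-2}.$$

Also $P\xi^2g_f\le P\xi^2\le P(A_j)$ and $P\xi g_f\ge0$. Therefore

$$\Gamma\preceq\Big(\frac{C\delta^2}{\theta^2}+C\delta\theta P(A_j),\ \frac C{n\delta\theta^2}\Big).$$

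By Lemma A2, $r_j$ satisfies the same relation with a larger $C$ and with $4e_j$ added to the first entry. Summing over the cells by (b), we obtain

$$\sum_{j\in\text{stage }l}r_j\preceq\Big(4\sum_{j\in\text{stage }l}e_j+C\theta_l(m\delta^2+\delta),\ \frac{C\theta_lm}{n\delta}\Big).$$

Neither entry is random, so the relation holds unconditionally. Each $j$ belongs to exactly one stage and $\sum_l\theta_l<5$. Hence

$$\sum_jr_j\preceq\big(C(m\delta^2+\delta),\ Cm/(n\delta)\big).$$

The theorem follows from (3), from (a) with $x=n\delta^3$, and from $2\delta\le m^{-1}+m\delta^2$.

*Proof of Corollary 1.* On $\mathcal F(k)$ we have $|f_0(x)|\le\|f_0\|_K\le B=(2kJ^*)^{1/2}$. Restricting to $|\beta_0|\le1+B$ therefore leaves the set of functions $Tf$ unchanged. By the contraction principle (Boucheron et al., 2013, Theorem 11.6), removing the 1-Lipschitz map $T$ does not decrease the expected supremum in Assumption 2. By the Cauchy–Schwarz inequality, the resulting expectation is at most $(1+2B)(\sum\omega_i^2)^{1/2}$, and $1+2B\le4(kJ^*)^{1/2}$.

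*Proof of Theorem 2.* An interval of length $t$ contains at most $mt+1$ grid points. Hence every nonnegative unimodal function $F$ satisfies

$$m^{-1}\sum_jF(\pi_j)\le\int F(t)\,dt+m^{-1}\sup F.\tag{A2}$$

We use Lemma A3 with $\eta=(1+\gamma)/(2\gamma)$ and $\tau=\delta$. Note that $2\eta-1>1$.

For (i), take $v=1$. Then $\Lambda\le2/\delta$, and (6) implies the condition on $\lambda$ in Lemma A3. By (A2),

$$m^{-1}\sum_j\delta(1+|p-\pi_j|/\delta)^{1-2\eta}\le C\delta^2+\delta/m$$

for every value of $p$. Thus $m^{-1}\sum_jr_j\preceq\big(C(\delta^2+\delta/m),C/(n\delta)\big)$, and (i) follows from (a), (3) and (4).

For (ii), take $v=\sigma_j$, and put $\vartheta=(1-\gamma)/2=1-\eta\gamma$. Since $\sigma_j^2\ge1/(2m)\ge\delta^2/4$, we have $\Lambda\le3\sigma_j^\vartheta/\delta$. Lemma A3 therefore applies with tuning parameter $\lambda\sigma_j^\vartheta$, and gives

$$r_j\preceq\Big(C\Big[e_j+\sigma_j^\vartheta\delta^2+\delta^{2\eta}+\sigma_j\delta\,P\Big(1+\frac{|p-\pi_j|}{\sigma_j\delta}\Big)^{1-2\eta}\Big],\ \frac{C\sigma_j^\vartheta}{n\delta}\Big).$$

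We sum these relations with weights $1/(m\sigma_j^2)$. We have $m^{-1}\sum_j\sigma_j^{\vartheta-2}\le C$ and $\delta^{2\eta}m^{-1}\sum_j\sigma_j^{-2}\le C\delta^{2\eta}\log m\le C\delta^2$.

For the remaining term, consider $\pi_j\le1/2$ and put $z_j=\pi_j^{1/2}$. Then

$$|p-\pi_j|\ge\sigma_j|p^{1/2}-z_j|,\qquad(3m\sigma_j)^{-1}\le z_j-z_{j-1}\le\delta.$$

Consequently

$$\sum_{\pi_j\le1/2}\frac\delta{m\sigma_j}\Big(1+\frac{|p-\pi_j|}{\sigma_j\delta}\Big)^{1-2\eta}\le C\delta\int\Big(1+\frac{|p^{1/2}-z|}\delta\Big)^{1-2\eta}dz\le C\delta^2.$$

The weights above $1/2$ are treated symmetrically. Thus $m^{-1}\sum_jr_j/\sigma_j^2\preceq\big(C\delta^2,C/(n\delta)\big)$, and (a) and (5) complete the proof.

*Proof of Theorem 3.* Put $a=D/n$. Use Lemma A3 with $\gamma=1/2$, $\eta=7/4$, $v=1$ and $\tau=h\le1$. Since $h^{7/2}\le Ch(1+u/h)^{-5/2}$ and $P(\Delta_j)\le P(u\le h)+r_j/h$, we obtain

$$E\,P(\Delta_j)\le C\Big\{\frac{e_j+\lambda J^*}h+\frac a{h^2}+P\Big(1+\frac uh\Big)^{-5/2}\Big\}.\tag{A3}$$

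This also holds for $h>1$, because the last term is then at least $2^{-5/2}$.

Let $\nu$ have masses $\nu_k>0$ at points $t_k$, and put $h_k=(a/\nu_k)^{1/2}$. We use (A3) with $h=h(\pi_j)$, where

$$h(\pi)=\min_kh_k^{4/9}(h_k+|\pi-t_k|)^{5/9}\ge a^{1/2},$$

and apply $m^{-1}\sum_j$ to the three terms in braces. The first contributes at most $a^{-1/2}(s_n+\lambda J^*)$. By (A2), the second contributes at most

$$\sum_k\frac{\nu_k}m\sum_j\Big(1+\frac{|\pi_j-t_k|}{h_k}\Big)^{-10/9}\le18\sum_k(a\nu_k)^{1/2}+\frac1m.$$

For the third, couple $p(X)$ with a random index $k$, of distribution $(\nu_k)$, so that $E|p(X)-t_k|=d_W(\mu,\nu)$. Put $\ell=h_k+|p(X)-t_k|$. Then $h(\pi_j)\le\ell(1+u/\ell)^{5/9}$, which implies $1+u/h(\pi_j)\ge(1+u/\ell)^{4/9}$. By (A2) again, the third term contributes at most

$$18E\ell+m^{-1}=18\Big\{d_W(\mu,\nu)+\sum_k(a\nu_k)^{1/2}\Big\}+m^{-1}.$$

Apply the first bound in (4) and minimize over $\nu$.

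*Proof of Theorem 4.* (i) The upper bound is Corollary 1 with $s_n=0$ and $M=2$. It is trivial if $J^*/n$ is too large for (6) to hold.

For the lower bound, put $d=\lfloor J^*/8\rfloor$, and choose $N=2^\ell$ with $(n/d)^{1/3}\le N<2(n/d)^{1/3}$. Then $\ell+1\le\log_2(2n)$. Take an orthonormal family consisting of vectors $v_{ik}$, for $i\le d$ and $k\le N$, and vectors $v_B$, for the dyadic blocks $B$ of $\{1,\ldots,N\}$. Let $X$ be uniform on the unit vectors

$$x_{ik}=2^{-1/2}v_{ik}+\{2(\ell+1)\}^{-1/2}\sum_{B\ni k}v_B,$$

and for $\omega_{ik}\in\{0,1\}$ set

$$p(x_{ik})=\frac14+\frac{k-1}{2N}+\frac{\omega_{ik}}{4N}.$$

For any $\pi$ there is a $k_0$ such that $\bar f_\pi(x_{ik})$ equals $-1$ for $k<k_0$ and $1$ for $k>k_0$. The set $\{k>k_0\}$ is a disjoint union of at most $\ell+1$ dyadic blocks. Hence $\bar f_\pi=-1+\langle w,\cdot\rangle$, where

$$w=\{8(\ell+1)\}^{1/2}\sum_Bv_B+8^{1/2}\sum_{i:\,p(x_{ik_0})>\pi}v_{ik_0}$$

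and the first sum is over those blocks. As $\frac12|w|^2\le4(\ell+1)^2+4d\le J^*$, all these distributions belong to $\mathcal P_1$. Lemma A4, with masses $1/(dN)$ and increments $1/(4N)$, gives $R_n(\mathcal P_1)\ge1/(20N)$.

(ii) If $\bar f_j=\mathrm{sign}(f)$ with $f$ affine, then the excess $\psi$-risk of $tf-1$ tends to zero as $t\to\infty$. Thus $s_n$ is arbitrarily small. By (7), condition (8) holds with $D=Cd$. Also $\Omega(\mu,d/n)\le2\Omega_0$ on $\mathcal P_2$, and $m^{-1}\le\Omega_0$. Theorem 3 with $\lambda=0$ gives the upper bound.

For the lower bound, put $a=d/n$. Let $X=(v_i,z)$, where $v_1,\ldots,v_d$ are affinely independent in $\mathbb R^{d-1}$, and $i$ and $z$ are independent and uniform on $\{1,\ldots,d\}$ and $[0,1)$. If $p$ is nondecreasing in $z$ for each $i$, then each $\bar f_\pi$ is almost surely the sign of an affine function.

Let $G$ be the right-continuous quantile function of $\mu_0$. Starting from $z_0=0$, let $z_k$ be the least $z\in(z_{k-1},1)$ such that

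$$G(z)-G(z_{k-1})\ge\{a/(z-z_{k-1})\}^{1/2}.$$

If there is no such $z$, set $z_k=1$ and stop. Put $w_k=z_k-z_{k-1}$ and $h_k=(a/w_k)^{1/2}$. Every block $[z_{k-1},z_k)$ except the last has $h_k\le G(z_k)-G(z_{k-1})\le1/2$, so there are finitely many blocks. On every block, $0\le G-G(z_{k-1})\le h_k$. Placing mass $w_k$ at $G(z_{k-1})$ therefore shows that $\Omega_0\le2\sum_k(aw_k)^{1/2}$.

Only the last block can have $h_k>1$. In that case it is not the only block, and it is shorter than the first. The terms $(aw_k)^{1/2}$ with $h_k\le1$ thus sum to at least $\Omega_0/4$, and each is at most $a^{1/2}\le\Omega_0$. Hence some set $\mathcal K$ of these blocks satisfies

$$\Omega_0/4\le\sum_{k\in\mathcal K}w_kh_k\le\Omega_0.$$

For $k\in\mathcal K$ and $\omega_{ik}\in\{0,1\}$, set $p(v_i,z)=G(z_{k-1})$ on the lower half of block $k$, and $p(v_i,z)=G(z_{k-1})+\omega_{ik}h_k/8$ on its upper half. Elsewhere set $p(v_i,z)=G(z)$. Each such $p$ is nondecreasing in $z$, and $d_W(\mu,\mu_0)\le E|p(X)-G(z)|\le\Omega_0$. Lemma A4, with masses $w_k/(2d)$ and increments $h_k/8$, gives $R_n(\mathcal P_2)\ge\Omega_0/320$.

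*Proof of Theorem 5.* Let $N=\lceil4n^{1/4}\rceil$. Give each $i\in\{1,\ldots,2N\}$ probability $1/(4N)$, with $p(i)=1/4+i/(8N)$. Spread the remaining probability uniformly on $(-1,0)$, with $p=3/4$ there.

For $t\in\{0,\ldots,2N\}$ and a set $B\subset(-1,0)$ of at most $n$ points, define $f_{t,B}(i)=\mathrm{sign}(i-t)$, and $f_{t,B}=1-n^{-1/2}I_B$ on $(-1,0)$. Let $\mathcal F$ consist of the constant $-1$ and those $f_{t,B}$ for which $t$ is even or $B$ is empty. This class contains every Bayes rule, so Assumption 1 holds.

The functions $f_{t,\emptyset}$ and $-1$ have the form $2I_A-1$, with $A$ ranging over a nested family. By Doob's inequality, they contribute at most $4(\sum\omega_i^2)^{1/2}$ in Assumption 2. By the Cauchy–Schwarz inequality, the terms $n^{-1/2}I_B$ contribute at most

$$E\Big\{\sum_x\Big(\sum_{i:\,x_i=x}\varepsilon_i\omega_i\Big)^2\Big\}^{1/2}\le\Big(\sum_i\omega_i^2\Big)^{1/2}.$$

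Thus Assumption 2 holds with $D=25$.

Let $N_i$ be the number of observations at $i$, let $\bar U_i$ be their proportion of positive labels, and let $B$ be the set of negatively labelled inputs in $(-1,0)$. The inputs in $(-1,0)$ are almost surely distinct. By Hoeffding's inequality, with probability tending to one, $|B|\ge n/10$ and

$$0<N_i\le n/(2N),\qquad|\bar U_i-p(i)|\le1/(8N)\qquad(i=1,\ldots,2N).$$

Let $t$ be odd. Replacing $f_{t,\emptyset}$ by $f_{t-1,B}$ or by $f_{t+1,B}$ changes the total loss at weight $\pi$ by, respectively,

$$2N_t(\pi-\bar U_t)-\pi|B|n^{-1/2},\qquad2N_{t+1}(\bar U_{t+1}-\pi)-\pi|B|n^{-1/2}.$$

The first change is negative if $\pi\le\bar U_t$. Otherwise $\pi>\bar U_t\ge1/4$, and the second is at most $3n/(8N^2)-n^{1/2}/40<0$. Hence no minimizer has odd $t$, and every $\hat f_j$ takes the same value at $2k-1$ and $2k$, for each $k$. So does $\Psi(\hat f_1,\ldots,\hat f_{m-1})$. Its $L_1$ error is therefore at least $N(4N)^{-1}(8N)^{-1}\ge n^{-1/4}/160$.

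LEMMA A1. *Let $\zeta$ be a function of $z$ with $|\zeta|\le1$, and let $0<\kappa\le1$. Suppose that Assumption 2 holds and $\epsilon=1$, or that Assumption 3 holds and $0<\epsilon\le1$. Then*

$$\sup_{f\in\mathcal F}\Big\{|(P_n-P)\zeta g_f|-\kappa P\zeta^2g_f-\frac{C_1D\epsilon^{-\gamma}}{n\kappa}\frac{J(f)}{J^*}\Big\}\preceq\Big(\frac{CD\epsilon^{-\gamma}}{n\kappa}+C\kappa\epsilon^2P\zeta^2,\ \frac C{n\kappa}\Big),$$

*where $\epsilon^{-\gamma}=1$ in the first case. Under (8), this holds with $\gamma=1/2$ and without the term in $J(f)$.*

*Proof.* We symmetrize with an offset, following Liang et al. (2015). Put $\chi=\kappa\zeta^2/2$ and $\omega=\zeta+\chi$, so that $|\omega|\le3|\zeta|/2$. Fix $k$ and define

$$W=n\sup_{\mathcal F(k)}\{(P_n-P)\zeta g_f-\kappa P\zeta^2g_f\}=n\sup_{\mathcal F(k)}\{(P_n-P)\omega g_f-(P_n+P)\chi g_f\},$$

$$W'=\sup_{\mathcal F(k)}\sum_i(\varepsilon_i\omega_i-\chi_i)g_f(X_i),$$

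where $\omega_i=\omega(Z_i)$ and $\chi_i=\chi(Z_i)$. By Jensen's inequality, replacing $P$ by the empirical measure of an independent sample increases the exponential moments of $W$. Exchanging corresponding observations of the two samples at random leaves the term in $\chi$ unchanged. The Cauchy–Schwarz inequality then gives $Ee^{W/b}\le Ee^{2W'/b}$ for all $b>0$.

Let $R^2=\sum_i\omega_i^2$. We claim that, conditionally on the sample,

$$W'\preceq\big(CkD\epsilon^{-\gamma}/\kappa+C\kappa\epsilon^2R^2,\ C/\kappa\big).\tag{A4}$$

We may assume that $R>0$. Under Assumption 2, drop the terms $\chi_i$. The resulting supremum has mean at most $(kD)^{1/2}R$, and it changes by at most $2|\omega_i|$ when $\varepsilon_i$ changes. By the bounded differences inequality, it is sub-Gaussian about its mean with variance factor $R^2$. Thus $W'\preceq\big((kD)^{1/2}R+\kappa R^2/2,1/\kappa\big)$, which implies (A4) with $\epsilon=1$.

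Under Assumption 3, consider the vectors $w=\{\omega_ig_f(X_i)\}_{i\le n}$. They satisfy $\sum_i\chi_ig_f(X_i)\ge2\kappa|w|^2/9$. Give $X_i$ mass $\omega_i^2/R^2$ in the definition of $H$. For each $l\ge0$, this yields a net of radius $R\epsilon2^{-l}$ for these vectors, of log-cardinality at most $H_l=kD\epsilon^{-\gamma}2^{l\gamma}$. Let $w_l$ be the point of the $l$th net nearest to $w$. Since $|w|^2\ge|w_0|^2/2-R^2\epsilon^2$,

$$W'\le\kappa\epsilon^2R^2+\max\{\langle\varepsilon,w_0\rangle-\kappa|w_0|^2/9\}+\sum_{l\ge1}\max\langle\varepsilon,w_l-w_{l-1}\rangle.$$

Every fixed vector $w$ satisfies $\langle\varepsilon,w\rangle\preceq\big(|w|^2/(2b),b\big)$ for all $b>0$. By (c), the first maximum is therefore $\preceq(b_0H_0,b_0)$ with $b_0=9/(2\kappa)$. The $l$th maximum in the sum is

$$\preceq\big(2b_lH_l+9R^2\epsilon^24^{-l}/(2b_l),\ b_l\big),\qquad b_l=2^{-l(1+\gamma/2)}/\kappa.$$

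The first entry is at most $C2^{-l(1-\gamma/2)}(kD\epsilon^{-\gamma}/\kappa+\kappa\epsilon^2R^2)$. Summation by (b) proves (A4).

By (d), $\kappa\epsilon^2R^2\preceq(Cn\kappa\epsilon^2P\zeta^2,C/\kappa)$. Combining this with (A4) through (b) gives, unconditionally,

$$W\preceq\big(CkD\epsilon^{-\gamma}/\kappa+Cn\kappa\epsilon^2P\zeta^2,\ C/\kappa\big).$$

The same holds with $-\zeta$ in place of $\zeta$. Apply (c) to both signs and all $k\ge1$, with $x_k=2k$. Each $f$ belongs to $\mathcal F(k)$ for some $k\le1+J(f)/J^*$, and the assertion follows. Under (8), apply the argument once, with $k=1$ and the whole class $\mathcal F$.

LEMMA A2. *Let $A_j$ be fixed, and let $\hat f_j$ minimize $P_n\{I_{A_j}V_j(f,\cdot)\}+\lambda J(f)$ over $\mathcal F$. Under Assumption 1, $\Gamma\preceq(t,b)$ implies*

$$r_j\preceq(4t+4e_j+4\lambda J^*,\ 4b+2M/n).$$

*Proof.* Both losses satisfy $L(yf)\ge1-yTf\ge0$, and the first inequality is an equality when $f=\pm1$. Since $S(Y)Y=U-\pi_j$,

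$$I_{A_j}\{V_j(f,Z)-V_j(\bar f_j,Z)\}=2\xi g_f+\chi_f,\qquad0\le\chi_f\le V_j(f,Z).$$

Write $g^*$ and $\chi^*$ for these functions at $f_j^*$, and $\hat g$ for $g_{\hat f_j}$. The same identity on the whole input space shows that the conditional excess risk given $X$ is nonnegative. Hence $2P\xi g^*+P\chi^*\le e_j$, and both terms are nonnegative. Using in turn the definitions of $\Gamma$, of $\hat f_j$ and of $\Gamma$ again,

$$\begin{aligned}P\xi\hat g&\le2P_n\xi\hat g+\lambda J(\hat f_j)+\Gamma\\&\le2P_n\xi g^*+P_n\chi^*+\lambda J^*+\Gamma\\&\le3P\xi g^*+P_n\chi^*+2\lambda J^*+2\Gamma.\end{aligned}$$

On $\Delta_j$ we have $\hat g\ge1/2$, so $r_j\le2P\xi\hat g$. Apply (d) to $\chi^*$, and then (b).

LEMMA A3. *Suppose that Assumptions 1 and 3 hold. Let $1<\eta<1/\gamma$, $\sigma_j\le v\le1$ and $0<\tau\le1$, and put $h=v\tau$ and $\Lambda=v/\tau+\tau^{-\eta\gamma}$. If $\lambda J^*\ge C_2D\Lambda/n$, then the full-sample classifier satisfies*

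$$r_j\preceq\Big(C\Big\{e_j+\lambda J^*+\frac{D\Lambda}n+hP\Big(1+\frac uh\Big)^{1-2\eta}+\tau^{2\eta}\Big\},\ \frac{C\Lambda}n\Big),$$

*where the constants may also depend on $\eta$. Under (8), this holds with $\gamma=1/2$ for every $\lambda\ge0$.*

*Proof.* Let $N$ be the least positive integer with $2^N\tau\ge1$. Partition the input space into

$$B_0=\{u\le h\},\qquad B_i=\{2^{i-1}h<u\le2^ih\}\quad(0<i<N),\qquad B_N=\{u>2^{N-1}h\}.$$

Let $W_i$ be the supremum in Lemma A1 for

$$\zeta_i=\xi I_{B_i},\qquad\epsilon_i=2^{-i\eta},\qquad\kappa_i=\frac{2^ih}{4(v^2+2^ih)}.$$

Since $0<\eta\gamma<1$ and $2^N\le2/\tau$,

$$\sum_{i=0}^N\kappa_i^{-1}\le\sum_{i=0}^N\epsilon_i^{-\gamma}\kappa_i^{-1}=4\sum_{i=0}^N2^{i\eta\gamma}\Big(\frac v{2^i\tau}+1\Big)\le C\Lambda.\tag{A5}$$

Next, $E(\xi^2\mid X)=\sigma_j^2+(p-\pi_j)(1-2\pi_j)\le v^2+u$. On $B_i$, the quantity $\kappa_iE(\xi^2\mid X)$ is therefore at most $u/2$ if $i\ge1$, and at most $2^ih/4$ if $i<N$. It follows that

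$$\sum_i\kappa_iP\zeta_i^2g_f\le\tfrac12P\xi g_f+\tfrac14hP(B_0).$$

By (A5), for $C_2$ large enough, the terms in $J(f)$ in the $W_i$ sum to at most $\lambda J(f)/2$. Under (8) these terms are absent. In either case,

$$\Gamma\le2\sum_iW_i+\tfrac12hP(B_0).$$

Finally, $1+u/h\le2^{i+1}$ on $B_i$ for $i<N$, and $\epsilon_N^2\le\tau^{2\eta}$. Hence

$$hP(B_0)+\sum_i\kappa_i\epsilon_i^2P\zeta_i^2\le ChP(1+u/h)^{1-2\eta}+\tau^{2\eta}.$$

Sum the relations of Lemma A1 by (b), use (A5), and apply Lemma A2, noting that $\Lambda\ge1$.

LEMMA A4. *Fix the distribution of $X$ and finitely many disjoint sets $B_r$. Suppose that the functions $p_\omega=p_0+\sum_r\omega_rh_rI_{B_r}$, where $\omega_r\in\{0,1\}$ and $h_r>0$, take values in $[1/4,7/8]$, and that $nP(B_r)h_r^2\le1/16$ for all $r$. Then the minimax $L_1$ risk over this family is at least $\frac15\sum_rP(B_r)h_r$.*

*Proof.* This is Assouad's argument. Consider two vectors $\omega$ that differ only in coordinate $r$. The Kullback–Leibler divergence between the corresponding distributions of the sample is at most $(64/7)nP(B_r)h_r^2\le4/7$. By Pinsker's inequality, their total variation distance is less than $3/5$. The two $L_1$ errors of any estimate on $B_r$ sum to at least $P(B_r)h_r$, so the average of the two expected errors on $B_r$ is at least $P(B_r)h_r/5$. Average over $\omega$ and sum over $r$.
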